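\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cols}{\mathcal{C}}

\begin{document}

\title{Regret in Small Doses: The Limits of a Smart Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galeazzi and Franke showed that selection favors regret minimization over
maximin in random symmetric $2\times2$ games. We determine how much of this
advantage survives with $n$ actions, when players choose pure actions and
payoffs are i.i.d.\ from an arbitrary atomless distribution with finite mean.
Let a player subtract $\lambda\in[0,1]$ times the best-reply payoff before
applying maximin, so that $\lambda=1$ is regret minimization. Every weight
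$0<\lambda\le 1/(n-1)$ strictly outperforms plain maximin under every such
distribution. This threshold is asymptotically sharp: for $\varepsilon>0$ and
large $n$, we construct a distribution under which maximin outperforms all
weights $\lambda\ge(1+\varepsilon)/n$. We also find the worst case for regret
minimization itself. Of the gain that maximin makes over random choice, it
always keeps a fraction $(1-o(1))(\log n)/n$, and under suitable distributions
it keeps asymptotically no more.
\end{abstract}

\section{Preamble}

\begin{quotation}
\textit{Nothing in excess.} (Delphic maxim; Plato, \emph{Protagoras} 343b)
\end{quotation}

A regret compares what an action earns with what the best action would have
earned. When there are two actions, an agent who steers clear of a large
regret collects precisely the payoff she would have missed. When there are $n$
actions, that payoff belongs to only one of $n-1$ alternatives, and she may
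well end up with another. One may therefore suspect that a missed payoff
deserves a weight of about $1/(n-1)$, and that full regret owes its success in
small games to the fact that this number equals $1$ for $n=2$. The results
below make the suspicion precise.

\section{Intro}

Galeazzi and Franke \cite{GF15} let general ways of representing payoffs
compete in a \emph{meta-game}, where fitness is averaged over randomly drawn
games. Their Proposition~1 concerns symmetric $2\times2$ games with i.i.d.\
payoffs in $\{0,\dots,N\}$ and radically uncertain players, who use a security
strategy. Of four preference types, only the one that represents games by
regrets is evolutionarily stable. In particular, it outperforms the type that
sees the actual payoffs. They stress that this conclusion is meant to be
independent of the frequencies with which games occur.

We ask how far such a distribution-free comparison can be pushed in the number
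of actions, for atomless i.i.d.\ payoffs with finite mean. The instability of
the actual payoff type extends to every $n$: it is always beaten by a type that
gives regret the weight $1/(n-1)$. The superiority of full regret does not
extend. For every $n\ge3$ it can be beaten by this partial regret type, and for
large $n$ by the actual payoff type. Our main result measures the failure. For
large $n$ and every weight from $1/(n-1)$ to $1$, it gives an example and a
lower bound that match up to a constant factor. For full regret they match
asymptotically.

\section{Evolution of preferences and decision criteria}

In the indirect evolutionary approach, subjective preferences determine
behavior and objective payoffs determine reproduction (\cite{OVR01},
\cite{DEY07}). The meta-game version of \cite{GF15} was developed further in
\cite{GF17} and \cite{Gal17}. The analytic comparisons of regret and maximin
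that we know of in this literature concern two actions. The closest work on
wider classes of problems is by Galeazzi and Galeazzi \cite{GG21}. In their
Monte Carlo simulations regret minimization receives some support, and maximin
appears to be always at a disadvantage. Our examples show that the latter
pattern is not a general law, even for i.i.d.\ payoffs.

The two classical criteria are due to Wald \cite{Wal50} and Savage
\cite{Sav51}. The interpolation between them that we use is not new either: it
appears in robust optimization as \emph{adjustable regret} \cite{Lan21}. Our
contribution is the analysis of its average fitness. One of our tools,
comparing two orders by interchanging adjacent items, is standard in scheduling
theory \cite{Smi56}.

\section{The model}

Fix $n\ge2$. An \emph{environment} is an atomless distribution on $\mathbb R$
with finite mean $\mu$, identified with its distribution function $F$. A
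symmetric fitness game is drawn by sampling the entries of an $n\times n$
matrix $(\pi_{ij})$ independently from $F$. Here $\pi_{ij}$ is the payoff for
playing $i$ against $j$. We write $M_j=\max_i\pi_{ij}$ for the payoff of the
best reply to $j$. Logarithms are natural.

\subsubsection*{Subjective preference types}

For $\lambda\in[0,1]$, the type with \emph{regret weight} $\lambda$ represents
the game by
\[
\tau^\lambda_{ij}=\pi_{ij}-\lambda M_j
=(1-\lambda)\,\pi_{ij}+\lambda\,(\pi_{ij}-M_j).
\]
Thus $\tau^0$ is the actual payoff type $\tau^\pi$ of \cite{GF15}, and $\tau^1$
is the regret type $\tau^{reg}$.

\subsubsection*{Choice principles}

All players are radically uncertain and, as in \cite{GF15}, choose a pure
action that is maximin for their subjective representation. Type $\lambda$
therefore plays
\[
I_\lambda=\arg\max_i\ \min_j\ \tau^\lambda_{ij}.
\]
This action is almost surely unique (Lemma~\ref{lem:scan}). In the meta-game,
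the fitness of type $\lambda$ against type $\lambda'$ is
$\E\,\pi_{I_\lambda I_{\lambda'}}$. Define the \emph{gain} of type $\lambda$ by
\[
g(\lambda)=g_F(\lambda)=\E\sum_{j=1}^n\pi_{I_\lambda j}-n\mu .
\]

\begin{remark}\label{rem}
The fitness of type $\lambda$ against any type $\lambda'$ is
$\mu+g(\lambda)/n$.
\end{remark}

Indeed, permuting the columns changes neither the law of the matrix nor the two
chosen actions. So
$\E\,\pi_{I_\lambda I_{\lambda'}}=\E\,\pi_{I_\lambda\sigma(I_{\lambda'})}$ for
every permutation $\sigma$, and we average over $\sigma$. By the same argument,
a player who chooses uniformly at random earns $\mu$.

Consequently, if $g(\lambda)>g(\lambda')$, then $\lambda$ \emph{strictly
dominates} $\lambda'$ in the meta-game between them, and $\lambda'$ is not
evolutionarily stable in any set of types that includes $\lambda$. All gains
are positive (Lemma~\ref{lem:scan}), so we can define
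\[
\rho_n(\lambda)=\inf_F\ \frac{g_F(\lambda)}{g_F(0)} .
\]
This is the share of maximin's advantage over random choice that type $\lambda$
secures in all environments.

\section{Results}

We first identify the weights that are always beneficial. We then turn to what
can go wrong with larger ones.

\subsubsection*{Small weights}

\begin{proposition}\label{prop:small}
For every $n\ge2$ and every environment, $g$ is nondecreasing on
$[0,\frac1{n-1}]$, and $g(\lambda)>g(0)$ whenever $0<\lambda\le\frac1{n-1}$.
\end{proposition}

\emph{Proof.} See Appendix.

\medskip
For $n=2$ this is the comparison of \cite{GF15} between regrets and actual
payoffs, in atomless form. For general $n$ it says that a single mutant, which
needs no knowledge of $F$, invades the actual payoff type in every environment.
The interval of monotonicity cannot be enlarged for any $n\ge3$.

\begin{proposition}\label{prop:exact}
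For every $n\ge3$ and $\lambda_0\in(\frac1{n-1},1]$, there is a bounded
environment in which $g(\lambda)<g(\frac1{n-1})$ for all
$\lambda\in[\lambda_0,1]$.
\end{proposition}

\emph{Proof.} See Appendix.

\medskip
Hence full regret is a fittest weight in all environments if and only if $n=2$.

\subsubsection*{Large weights}

Our main result describes the worst case beyond $1/(n-1)$.

\begin{proposition}\label{prop:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$
and all $\lambda\in[\frac1{n-1},1]$,
\[
c\,\frac{1/\lambda+\log n}{n}\ \le\ \rho_n(\lambda)\ \le\
C\,\frac{1/\lambda+\log n}{n}.
\]
Moreover, for $\lambda=\lambda_n$ in this range and $n\to\infty$,
\[
\rho_n(\lambda)\sim\frac1{n\lambda}\quad\text{if }\lambda\log n\to0,
\qquad\qquad
\rho_n(\lambda)\sim\frac{\log n}{n}\quad\text{if }\lambda\log n\to\infty .
\]
In particular, regret minimization has $\rho_n(1)\sim(\log n)/n$.
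\end{proposition}

\emph{Proof.} See Appendix.

\medskip
The example behind the upper bounds has three payoff levels, slightly
perturbed. Most payoffs are $0$. A typical action suffers a loss of $1$ against
about $\log n$ actions of the co-player. A few columns contain a prize slightly
larger than $1/\lambda$. With high probability, maximin finds an action without
any loss. For type $\lambda$, however, missing a prize looks worse than a loss
elsewhere. She attends only to the columns with prizes, and so incurs almost
the average number of losses. Nor is she likely to win a prize, since an action
that wins one typically misses the others. The lower bounds say that no
environment is substantially worse than this one.

Call a weight \emph{safe} if $g(\lambda)\ge g(0)$ in every environment.

\begin{corollary}\label{cor:safe}
For every $\varepsilon>0$ and all sufficiently large $n$, there is a bounded
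environment in which the actual payoff type strictly dominates every type
$\lambda\in[(1+\varepsilon)/n,1]$. Hence the supremum of the safe weights is
$(1+o(1))/n$.
\end{corollary}

\emph{Proof.} See Appendix.

\subsubsection*{Finitely many payoff values}

The counterexamples carry over to the integer payoffs of \cite{GF15}, with
every game occurring with positive probability.

\begin{corollary}\label{cor:finite}
For all sufficiently large $n$, there are $N$ and a distribution with full
support on $\{0,\dots,N\}$ such that, with i.i.d.\ payoffs from this
distribution and any way of breaking ties, $\tau^\pi$ strictly dominates
$\tau^{reg}$ in the meta-game between them. For every $n\ge3$, the same holds
with $\tau^{1/(n-1)}$ in place of $\tau^\pi$.
\end{corollary}

\emph{Proof.} See Appendix.

\section{Conclusion}

The $2\times2$ result of \cite{GF15} carries two messages: security players do
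better by distorting the actual payoffs, and regret is a good distortion. For
atomless i.i.d.\ payoffs with finite mean, the first holds with any number of
actions. The second holds in all these environments only if regret is diluted
to a weight of at most about $1/n$. Undiluted, its gain can fall short of
maximin's by a factor asymptotic to $n/\log n$, and by no more.

Our examples depend on $n$, and they do not say which type wins under a fixed
distribution such as the uniform one. We also leave open the least $n$ for
which maximin can beat full regret, and the exact constant in
Proposition~\ref{prop:main} when $\lambda$ is of order $1/\log n$.

\appendix
\section{Appendix}

\subsection{Choosing by elimination}

Call $\tau^\lambda_{ij}$ the \emph{score} of the entry $(i,j)$, and call an
entry \emph{ordinary} if it is not the maximum of its column. For an ordinary
entry $e$, let $t_e$ be its payoff and $M_e$ its column maximum. Let $r_e$ be
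the number of larger entries in its column, and let $d_e>0$ be their mean minus
$t_e$. We use two kinds of conditioning.
\begin{itemize}
\item Let $\cols$ record the set of payoffs in each column. Given $\cols$, the
columns are arranged by independent uniform permutations. When we condition on
$\cols$, entries are identified by column and payoff, and their rows are
random.
\item Given the values and positions of the column maxima, the ordinary entries
are independent. Those in column $j$ have the atomless law $F$ conditioned to
lie below $M_j$. In particular, for fixed $\lambda$ the ordinary entries almost
surely have distinct scores.
\end{itemize}

Fix $\lambda$ and list the ordinary entries by increasing score. The list is
determined by $\cols$. The \emph{scan} goes through the list, reveals the row
of each entry and crosses that row out. It stops as soon as only one row is
left. This must happen, because the ordinary entries of one column occupy $n-1$
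rows. Let $S$ be the score of the last entry scanned, and put
$T_j=S+\lambda M_j$.

\begin{lemma}\label{lem:scan}
Almost surely, the row left over is the unique maximin action $I=I_\lambda$,
the second largest row minimum of the scores is $S$, and $(i,j)$ is scanned if
and only if $\pi_{ij}\le T_j$. Given $\cols$, the payoff $\pi_{Ij}$
stochastically dominates a uniformly chosen entry of column $j$, and
\begin{equation}\label{eq:gain}
G_j:=\E[\pi_{Ij}\mid\cols]-\frac1n\sum_i\pi_{ij}
=\E\Big[\sum_{\substack{e\text{ scanned}\\ \text{in column }j}}
\frac{d_e}{r_e+1}\ \Big|\ \cols\Big].
\end{equation}
In particular, $g(\lambda)=\E\sum_jG_j>0$.
\end{lemma}

\begin{proof}
Every column maximum has score above $S$. Otherwise all ordinary entries of its
column would have scores below $S$, and the scan would have stopped earlier.
So the scanned entries are exactly the entries with score at most $S$. The row
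left over has minimum above $S$, the last row crossed out has minimum $S$, and
all other rows have smaller minima.

Given $\cols$ and everything revealed by the scan, $\pi_{Ij}$ is uniform on the
unscanned entries of column $j$, which are its largest ones. This gives the
domination. Scanning $e$ raises the mean of the unscanned entries of its column
by $d_e/(r_e+1)$, and summing gives \eqref{eq:gain}.
\end{proof}

The scan can be run on any list that is determined by $\cols$ and increasing
within each column. Suppose that $e$ and $f$ are adjacent in the list and belong
to different columns. Call them \emph{pivotal} if the entries preceding both
leave exactly two rows, one containing $e$ and the other $f$. Let $P_{ef}$ be
the probability of this event given $\cols$.

\begin{lemma}\label{lem:swap}
Let numbers $w_h$, one for each ordinary entry $h$, be determined by $\cols$.
Changing the order $f,e$ to $e,f$ changes
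$\E[\sum_{h\text{ scanned}}w_h/(r_h+1)\mid\cols]$ by $P_{ef}(w_e-w_f)$.
\end{lemma}

\begin{proof}
An entry is scanned exactly when its predecessors leave at least two rows, so
only the terms of $e$ and $f$ change. Let $P$ be the conditional probability
that their common predecessors leave exactly two rows. Given the rows of these
predecessors, the rows of $e$ and $f$ are independent. They are uniform on sets
of sizes $r_e+1$ and $r_f+1$, both containing the remaining rows. Thus
$P_{ef}=2P/((r_e+1)(r_f+1))$. The interchange raises the probability of scanning
$e$ by $2P/(r_f+1)$ and lowers that of scanning $f$ by $2P/(r_e+1)$.
\end{proof}

We will also need the following estimate twice.

\begin{lemma}\label{lem:race}
Suppose that each of $n$ rows holds at most $k$ numbers, $k\ge1$, and that the
first holds $m$. Let all numbers be i.i.d.\ and atomless. Then the minimum of
the first row is at least that of every other row with probability at most
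$n^{-m/k}$. (An empty row has minimum $+\infty$.)
\end{lemma}

\begin{proof}
We may assume that the numbers are standard exponential. Filling up the other
rows to $k$ numbers only increases the probability. If $Y$ is then the largest
of their minima, $e^{-kY}$ is the minimum of $n-1$ independent uniform variables
and has mean $1/n$. By Jensen's inequality, $\E e^{-mY}\le n^{-m/k}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:small}}

Let the weight increase from $0$ to $1$. Two ordinary entries $e,f$ with
$M_e>M_f$ have equal scores at their \emph{crossing weight}
$\theta_{ef}=(t_e-t_f)/(M_e-M_f)$. Conditioning on the maxima shows that almost
surely the crossing weights are distinct and avoid any given number. So the
list changes by one adjacent interchange at a time, with $e$ moving ahead of $f$
at $\theta_{ef}$. Define a finite atomless measure on $(0,1)$ by
\[
\nu(U)=\E\sum_{e,f:\ M_e>M_f,\ \theta_{ef}\in U}P_{ef}\,(M_e-M_f).
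\]

\begin{lemma}\label{lem:key}
For $0\le a<b\le1$,
\[
g(b)-g(a)\ge\int_a^b\Big(\frac1{n-1}-\theta\Big)\,d\nu(\theta).
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:scan} and \ref{lem:swap}, $g(b)-g(a)$ is the expected sum of
$d_e-d_f$ over the pivotal pairs that cross in $(a,b)$. For such a pair, let $X$
be the payoff in the row of $f$ and the column of $e$. Let $Y$ be the payoff in
the row of $e$ and the column of $f$. Given $\cols$ and pivotality, $X$ is
uniform on the entries above $e$ in its column, and likewise for $Y$. So we may
replace $d_e-d_f$ by
\[
(X-t_e)-(Y-t_f)=X-Y-\theta_{ef}(M_e-M_f).
\]

Now split the sum according to the positions of $e$ and $f$. By symmetry,
consider $e=(1,1)$ and $f=(2,2)$, so that $X=\pi_{21}$ and $Y=\pi_{12}$.
Condition on columns $3,\dots,n$ and on
\[
t=\pi_{11},\qquad t'=\pi_{22},\qquad M=M_1>t,\qquad M'=M_2>t',
\]
where $t>t'$ and $M>M'$. These data determine the crossing weight, and also
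which entries of columns $3,\dots,n$ precede the pair. It suffices to prove
that, conditionally on the data and on pivotality,
\begin{equation}\label{eq:XY}
\E[X-Y]\ge\frac{M-M'}{n-1}.
\end{equation}

We may assume that the preceding entries of columns $3,\dots,n$ leave rows $1$
and $2$, since otherwise the pair is not pivotal. Suppose that they leave $m$
further rows, which we call \emph{open}. The pair is pivotal exactly when
$X>t$, $Y>t'$, and every open row $i$ has $\pi_{i1}<t$ or $\pi_{i2}<t'$. Put
\[
\alpha=1-\frac{F(t)}{F(M)},\quad \beta=1-\frac{F(t')}{F(M')},\quad
x=\frac{\alpha(1-\beta)}{1-\alpha\beta},\quad
y=\frac{\beta(1-\alpha)}{1-\alpha\beta}.
\]
Almost surely all four numbers lie in $(0,1)$. Given the data, the positions of
the two maxima are independent, each uniform on $n-1$ rows. Given these
positions too, the probability of pivotality is a product of the following
factors.
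\begin{itemize}
\item $X$ contributes $1$ if it is the maximum of its column, and $\alpha$
otherwise. Similarly, $Y$ contributes $1$ or $\beta$.
\item An open row contributes $1-\alpha\beta$, $1-\beta$, $1-\alpha$ or $0$,
according as it contains neither maximum, only $M$, only $M'$, or both.
\end{itemize}
Sum over the positions and divide by $(1-\alpha\beta)^m$. Given pivotality, the
events $\{X=M,Y=M'\}$, $\{X<M,Y=M'\}$, $\{X=M,Y<M'\}$ and $\{X<M,Y<M'\}$ then
have probabilities proportional to $1,A,B,C$, where
\[
A=(n-2-m)\alpha+mx,\qquad B=(n-2-m)\beta+my,\qquad C=AB-mxy\ge0 .
\]
Let $Z=1+A+B+C\le(1+A)(1+B)$. Since $A\le n-2$,
\begin{equation}\label{eq:top}
\P(X=M)=\frac{1+B}{Z}\ge\frac1{n-1}.
\end{equation}
On $\{X<M\}$, the law of $X$ is $F$ conditioned on $(t,M)$, and similarly for
$Y$. So for $z<M'$,
\[
\P(X\le z)=\frac{A+C}{Z}\cdot\frac{(F(z)-F(t))^+}{F(M)-F(t)},\qquad
\P(Y\le z)=\frac{B+C}{Z}\cdot\frac{(F(z)-F(t'))^+}{F(M')-F(t')}.
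\]
We claim that $\P(X\le z)\le\P(Y\le z)$. If $\alpha\le\beta$, then $x\le y$ and
$A\le B$. The second factors are ordered in the same way, because $t>t'$ and
$M>M'$. If $\alpha>\beta$, put $\omega=x/y\ge\alpha/\beta>1$. Then
$A+C\le\omega(B+C)$, and
\[
\omega=\frac{F(M)-F(t)}{F(M')-F(t')}\cdot\frac{F(t')}{F(t)}
\le\frac{F(M)-F(t)}{F(M')-F(t')},
\]
which again gives the claim. Hence $\E\min(X,M')\ge\E Y$. As
$X\ge\min(X,M')+(M-M')\mathbf 1_{\{X=M\}}$, inequality \eqref{eq:XY} follows
from \eqref{eq:top}.
\end{proof}

Lemma~\ref{lem:key} gives the monotonicity in Proposition~\ref{prop:small}. For
strictness it remains to show that $\nu((0,\lambda))>0$ when $\lambda>0$. Choose
intervals $J_0<J_1<J_2<J_3$ of positive probability, with $J_1$ shorter than
$\lambda\operatorname{dist}(J_2,J_3)$. With positive probability, all of the
following hold: $\pi_{11}>\pi_{22}$ both lie in $J_1$; $\pi_{12}\in J_2$ and
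$\pi_{21}\in J_3$; the other entries of the first two columns lie in $J_0$; and
all remaining entries lie in $J_2$ and below $\pi_{12}$. Then $(1,1)$ and
$(2,2)$ cross in $(0,\lambda)$ and are pivotal. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

Put $\lambda_*=1/(n-1)$, choose $h$ with $1/\lambda_0<h<n-1$, and let $c=n+1$
and $L=4n^2$. Draw a \emph{level} from the table
\[
\begin{array}{c|ccccc}
\text{level}&0&1&c&c+h&L\\ \hline
\text{probability}&\delta^2&\delta^2&1/2&\delta&1/2-\delta-2\delta^2
\end{array}
\]
If the $i$th level is drawn, the payoff is that level plus $\eta^i\xi$, with
$\xi$ independent and uniform on $[0,1]$. We choose $\delta$ small, and then
$\eta$ small. Constants in this proof may depend on $n$, $\lambda_0$ and $h$.

The \emph{top} of a column is its highest level. Outside an event of
probability $O(\delta^{2n})=O(\delta^6)$, every top is at least $c$. Comparing
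scores shows that, for small $\eta$ and any weight in
$\{\lambda_*\}\cup[\lambda_0,1]$, the list then runs as follows:
\begin{enumerate}
\item the entries of level below $L$ in columns with top $L$, by increasing
level;
\item the $0$'s in columns with top $c+h$;
\item the $0$'s in columns with top $c$ and the $1$'s in columns with top
$c+h$, in this order for $\lambda_*$ (as $\lambda_*h<1$), and in the opposite
order for $\lambda\ge\lambda_0$ (as $\lambda h>1$);
\item the $1$'s in columns with top $c$;
\item the $c$'s in columns with top $c+h$;
\item the ordinary entries whose level is the top of their column.
\end{enumerate}
Entries in the last group have $d_e\le\eta$ and contribute $O(\eta)$ to
\eqref{eq:gain}. In the other groups, the perturbation of the column maximum is
of smaller order than that of the entry. So, with probability tending to $1$ as
$\eta\to0$, entries with the same level and top are ordered by their own $\xi$,
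for all these weights at once.

Apart from the last group, the lists for $\lambda_*$ and $\lambda\ge\lambda_0$
can therefore differ only if the levels $0$, $1$ and $c+h$ all occur. The
probability that they all occur, one of them more than once, is $O(\delta^6)$.
If each occurs once and the lists differ, they differ by a single adjacent
interchange. The entry $e$ that moves ahead is the $1$ in a column with levels
$1,c,\dots,c,c+h$. The entry $f$ is the $0$ in a column with levels
$0,c,\dots,c$. Hence
\[
d_e-d_f=\frac h{n-1}-1+O(\eta).
\]
Such a pair exists and is pivotal with probability at least a positive constant
times $\delta^5$. For instance, let the first three columns be
$(1,c+h,c,\dots,c)$, $(c,0,c,\dots,c)$ and $(L,L,c,\dots,c)$, and let all other
levels be $c$. By Lemmas \ref{lem:scan} and \ref{lem:swap}, there is $c_1>0$
with
\[
\limsup_{\eta\to0}\ \sup_{\lambda\in[\lambda_0,1]}
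\big(g(\lambda)-g(\lambda_*)\big)\le-c_1\delta^5+O(\delta^6).
\]
This is negative for small $\delta$. \qed

\subsection{Proof of Proposition \ref{prop:main}: the example}

From now on $p=(\log n)/n$, and asymptotic notation refers to $n\to\infty$.

\begin{lemma}\label{lem:example}
Let $\lambda_0\in[\frac1{n-1},1]$ and $\kappa\in[\log n,\log^2n]$. For large
$n$ there is a bounded environment in which, for all $\lambda\in[\lambda_0,1]$,
\[
\frac{g(\lambda)}{g(0)}\le(1+o(1))\,\frac{\kappa+c_n/\lambda_0}{n}.
\]
Here $c_n=O(1)$, and both estimates are uniform in the parameters. If
$\kappa/\log n\to\infty$, one can take $c_n=1$.
\end{lemma}

\begin{proof}
Let $H=(1+1/n)/\lambda_0$ and $\ell=(\log n-2\log\log n)/n$. Define $q$ by
$(1-q)^n=1-\kappa/n$, so that $q\sim\kappa/n^2$. With $\xi$ uniform on $[0,1]$,
a payoff is
\[
\begin{cases}
-1+\eta\xi\quad\text{(a \emph{loss})}&\text{with probability }\ell,\\
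H+\eta^2\xi\quad\text{(a \emph{prize})}&\text{with probability }q,\\
\eta\xi&\text{otherwise.}
\end{cases}
\]
We omit errors that tend to $0$ as $\eta\to0$ for fixed $n,\lambda_0,\kappa$,
uniformly in $\lambda$. At the end, $\eta$ is chosen to make their total less
than $1/n$. With this convention,
\begin{equation}\label{eq:two}
g(\lambda)=\big(n\ell-\E[\text{losses in row }I_\lambda]\big)
+H\big(\E[\text{prizes in row }I_\lambda]-nq\big).
\end{equation}

\emph{Maximin.} The second term is nonnegative by the domination in
Lemma~\ref{lem:scan}. Row $I_0$ contains a loss only if every row does. This has
probability at most $\exp(-n(1-\ell)^n)=\exp(-(1+o(1))\log^2n)$. Hence
$g(0)\ge(1-o(1))\log n$.

\emph{The choice of type $\lambda\ge\lambda_0$.} Call a column \emph{rich} if it
contains a prize. The number $K$ of rich columns is binomial with parameters $n$
and $\kappa/n$. Call the non-prize entries of rich columns \emph{active}. Active
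entries have scores at most $\eta-1-1/n$, and all other entries have scores at
least $-1-\eta$. The maxima of rich columns differ by at most $\eta^2$. So, with
probability tending to $1$ as $\eta\to0$, the list of every
$\lambda\ge\lambda_0$ begins with the active entries in increasing order of
payoff. In that case $I_\lambda$ is a row whose smallest active entry is as
large as possible.

\emph{Losses.} Let $D$ be the event that at least two rows have no active entry.
Separating the case $K=0$ and taking a union bound over pairs of rows,
\[
\P(D)\le\Big(1-\frac\kappa n\Big)^n
+\binom n2\Big[\Big(1-\frac\kappa n+q^2\Big)^n-\Big(1-\frac\kappa n\Big)^n\Big]
\le(1+o(1))e^{-\kappa}\le\frac2n .
\]
Outside $D$, the active entries determine the chosen row. Given the positions of
the prizes, they are independent of the columns that are not rich, where each
entry is a loss with probability at least $\ell$. The chosen row thus contains
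at least $\ell(n-\kappa-n\P(D))$ losses in expectation. So the first term of
\eqref{eq:two} is at most $p(\kappa+2)$.

\emph{Prizes.} Let $J$ be the number of prizes in row $1$. Given the positions
of the prizes, the active entries are i.i.d. Row $1$ has $K-J$ of them, and
every row has at most $K$. By Lemma~\ref{lem:race}, symmetry of the rows, and
$\E J=nq$,
\begin{equation}\label{eq:prize}
\E[\text{prizes in row }I_\lambda]-nq\le\E\big[J(n^{J/K}-1);\ K\ge1\big].
\end{equation}
Given $K=k\ge1$, the variable $J$ is binomial with parameters $k$ and
$s=nq/\kappa\sim1/n$. Write $z=n^{1/k}$ and $\varphi(k)=k(n^{1/k}-1)$. The
function $\varphi$ is decreasing on $(0,\infty)$, and $\varphi(2)\le2\sqrt n$.
We have
\[
\E[J(z^J-1)\mid K=k]=ks\big(z(1+s(z-1))^{k-1}-1\big).
\]
For $k=1$ this equals $s\varphi(1)$. For $k\ge2$ and large $n$, we have
$(1+s(z-1))^{k-1}\le1+2s\varphi(k)$, so it is at most
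\[
s\varphi(k)\big(1+2s(k+\varphi(k))\big).
\]
This bound is $(1+o(1))\varphi(k)/n$ for $2\le k\le\sqrt n$, and $O(p)$ for
$k>\sqrt n$. Since $\P(K>\sqrt n)=o(1)$, the right side of \eqref{eq:prize} is at
most
\[
(1+o(1))\,\E[\varphi(K);K\ge1]/n+o(p).
\]

It remains to estimate this expectation. The value $K=1$ contributes
$O(n\kappa e^{-\kappa})$, which is $O(\log n)$, and is $o(1)$ if
$\kappa\ge2\log n$. Chernoff's bound gives $\P(K<\kappa/10)\le e^{-0.66\kappa}$,
so the values $2\le K<\kappa/10$ contribute $o(1)$. For $K\ge\kappa/10$ we have
$\varphi(K)\le\varphi(\frac1{10}\log n)=O(\log n)$. The expectation is therefore
$O(\log n)$. If $\kappa/\log n\to\infty$, it is at most $(1+o(1))\log n$, because
$\P(K\ge\kappa/2)\to1$ and $\varphi(\kappa/2)\sim\log n$.

Altogether $g(\lambda)\le(1+o(1))\,p\,(\kappa+c_nH)$. Dividing by $g(0)$ proves
the lemma.
\end{proof}

Take $\lambda_0=\lambda$. The choice $\kappa=\log n$ gives the general upper
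bound in Proposition~\ref{prop:main}. It also gives
$\rho_n(\lambda)\le(1+o(1))p$ when $\lambda\log n\to\infty$. When
$\lambda\log n\to0$, take $\kappa=\min\{\log^2n,\sqrt{(\log n)/\lambda}\}$. Then
$\kappa/\log n\to\infty$ and $\kappa=o(1/\lambda)$, so
$\rho_n(\lambda)\le(1+o(1))/(n\lambda)$.

\subsection{Proof of Proposition \ref{prop:main}: the lower bounds}

All lower bounds in Proposition~\ref{prop:main} follow by taking the better of
the next two lemmas.

\begin{lemma}
For $n\ge3$ and $\frac1{n-1}\le\lambda<1$, we have
$\displaystyle\rho_n(\lambda)\ge\frac{1-\lambda}{(n-2)\lambda}$.
\end{lemma}

\begin{proof}
Let $Q(\lambda)=\E\sum_{e\text{ scanned}}(M_e-t_e)/(r_e+1)$. As
$M_e-t_e\le(n-1)d_e$, we have $0\le Q\le(n-1)g$. By Lemma~\ref{lem:swap},
\[
Q(\lambda)-Q(0)=\int_0^\lambda(1-\theta)\,d\nu(\theta).
\]
Put $k=(\lambda-\frac1{n-1})/(1-\lambda)$. Then
$\frac1{n-1}-\theta+k(1-\theta)\ge0$ for $\theta\le\lambda$. By
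Lemma~\ref{lem:key},
\[
g(0)\le g(0)+kQ(0)\le g(\lambda)+kQ(\lambda)\le(1+(n-1)k)\,g(\lambda)
=\frac{(n-2)\lambda}{1-\lambda}\,g(\lambda).\qedhere
\]
\end{proof}

\begin{lemma}
Uniformly in $\lambda\in[0,1]$, we have $\rho_n(\lambda)\ge(1-o(1))p$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,\frac1{10})$ and let $n$ be large. All estimates below may
depend on $\delta$, but are uniform in $F$ and $\lambda$. Let $x_v$ be the least
$x$ with $F(x)=v$. Define
\[
R(x)=\E(\pi_{11}-x)^+,\qquad
\Gamma=\int_{x\le x_p}R\,dF=\int_{\mathbb R}\min\{F(x),p\}\,(1-F(x))\,dx .
\]
We will show that
\begin{equation}\label{eq:goal}
g(0)\le(1+o(1))\,n\Gamma,\qquad
g(\lambda)\ge(1-7\delta-o(1))\,\Gamma\log n .
\end{equation}
Since $\delta$ is arbitrary, this suffices.

\medskip
\emph{Step 1: the gain of maximin.} Apply Lemma~\ref{lem:race} with the entry
$(1,1)$ deleted. It gives $\P(I_0=1\mid\pi_{11})\le n^{-(n-1)/n}$. Hence
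$\P(\pi_{I_01}>x)\le n^{1/n}(1-F(x))$, and
\[
g(0)\le n\int_{\mathbb R}\min\{F(x),\,(n^{1/n}-1)(1-F(x))\}\,dx
\le(1+o(1))\,n\Gamma .
\]
For the last inequality, use the first term of the minimum where $F\le p$, and
the second elsewhere.

\medskip
\emph{Step 2: counting columns.} Let $\Psi(x)=\E\,\#\{j:T_j\ge x\}$. We claim
that
\begin{equation}\label{eq:psi}
g(\lambda)\ge\Big(1-\frac2n\Big)\int R\,\Psi\,dF .
\end{equation}
For an ordinary entry $e$ of column $j$,
\begin{equation}\label{eq:pair}
\frac{d_e}{r_e+1}=\frac{\sum_i(\pi_{ij}-t_e)^+}{r_e(r_e+1)}
\ge\frac{\sum_i(\pi_{ij}-t_e)^+}{n(n-1)} .
\end{equation}
By Lemma~\ref{lem:scan} and symmetry of the rows, it follows that
\[
g(\lambda)\ge\sum_j\E\big[(\pi_{2j}-\pi_{1j})^+;\ \pi_{1j}\le T_j\big].
\]
The event $T_j\ge x$ says that at least two rows $i$ satisfy $\pi_{ij}\ge x$ and
$\tau^\lambda_{ik}\ge x-\lambda M_j$ for all $k\ne j$. Suppose that it holds and
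that the maximum of column $j$ lies outside the first two rows. By symmetry,
this has probability $(1-2/n)\P(T_j\ge x)$. Overwrite $\pi_{1j}$ by $x$ and
$\pi_{2j}$ by any $x'>x$. This does not decrease $M_j$, so $T_j\ge x$ still
holds. Therefore
\[
\P(T_j\ge x\mid\pi_{1j}=x,\ \pi_{2j}=x')\ge(1-2/n)\,\P(T_j\ge x),
\]
and integration gives \eqref{eq:psi}.

\medskip
\emph{Step 3: the scan goes deep into one column or reaches many.} Let
$a=x_\delta$ and $b=x_{(1-3\delta)p}$. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:either}
\max_jT_j\ge a\qquad\text{or}\qquad\#\{j:T_j\ge b\}\ge\log n .
\end{equation}
With probability $1-o(1)$, all columns have $F(M_j)\ge1-\delta/2$. Condition on
such maxima and on their positions. Let $s$ be the largest number for which the
quantities $v_j=F(s+\lambda M_j)$ satisfy
\[
\max_jv_j\le\delta\qquad\text{and}\qquad\sum_jv_j\le(1-2\delta)\log n .
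\]
Independently of the other rows, each row has no ordinary entry of score at most
$s$ with probability at least
\[
\prod_j\Big(1-\frac{v_j}{F(M_j)}\Big)
\ge\exp\Big(-\sum_j\frac{v_j}{F(M_j)-v_j}\Big)
\ge n^{-(1-2\delta)/(1-3\delta/2)} .
\]
The exponent is greater than $-1$. So with probability $1-o(1)$ there are two
such rows, and then $S>s$. By continuity, one of the two constraints on $s$ is
tight. If the first is tight, then $\max_jT_j\ge a$. Suppose the second is
tight. The columns with $v_j<(1-3\delta)p$ contribute at most
$(1-3\delta)\log n$ to the sum, and every other column at most $\delta$. So
there are at least $\log n$ other columns, and they have $T_j\ge b$. This proves
\eqref{eq:either}.

Since $R$ is nonincreasing, $\int_{x\le b}R\,dF\ge(1-3\delta)\Gamma$. If
$\P(\max_jT_j\ge a)\le\delta$, then $\Psi(x)\ge(1-\delta-o(1))\log n$ for
$x\le b$, and \eqref{eq:psi} yields \eqref{eq:goal}. We may thus assume that
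$\Psi(x)\ge\delta$ for $x\le a$. Then \eqref{eq:psi} gives
$g(\lambda)\ge(1-2/n)\delta^2R(a)$, that is,
\begin{equation}\label{eq:Ra}
R(a)=O(g(\lambda)).
\end{equation}

Choose $y$ and $z$ with $\P(M_1>y)=(1-\delta)p$ and $\P(M_1>z)=\delta/n$. For
large $n$ we have $a<y<z$. Put $\gamma=\lambda(z-y)$. With probability at least
$1-\delta-o(1)$, no column maximum exceeds $z$ and at least $(1-2\delta)\log n$
of them exceed $y$. Each of the latter columns then has
$T_j\ge\max_kT_k-\gamma$. Together with \eqref{eq:either}, this gives
$\Psi(x)\ge(1-4\delta)\log n$ for $x\le\min\{b,a-\gamma\}$. For
$a-\gamma<x\le b$ we have $R(x)\le R(a)+\gamma$, and these $x$ have total
probability at most $p$. So \eqref{eq:psi} gives
\begin{equation}\label{eq:almost}
g(\lambda)\ge\Big(1-\frac2n\Big)(1-4\delta)
\big[(1-3\delta)\Gamma-p\,(R(a)+\gamma)\big]\log n .
\end{equation}

\medskip
\emph{Step 4: an isolated maximum is profitable.} We show that
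\begin{equation}\label{eq:gamma}
\gamma=O(n^{1-\delta}g(\lambda)).
\end{equation}
With \eqref{eq:Ra}, this makes $p(R(a)+\gamma)\log n=o(g(\lambda))$, so that
\eqref{eq:almost} implies \eqref{eq:goal}.

Let $E$ be the event that one column has maximum above $z$, while every other
column has maximum at most $y$ and at least $n/2$ entries above $a$. This event
is determined by $\cols$. By Hoeffding's inequality,
\[
\P(E)\ge\delta\big(1-(1-\delta)p-e^{-n/4}\big)^{n-1}
\ge\tfrac\delta2\,n^{-(1-\delta)} .
\]
Condition on column sets in $E$, and say that column $1$ is the exceptional
one. Let $W$ consist of the first $\lfloor n/4\rfloor$ entries of the list that
lie outside column $1$. With conditional probability at least $3/4$, none of
them is in the row of $M_1$. When this happens, there are three cases.
\begin{itemize}
\item Some entry of $W$ is not scanned. Then the row of $M_1$ is never crossed
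out, so $\pi_{I1}=M_1>z\ge a+\gamma$.
\item All of $W$ is scanned, and some entry of $W$ has payoff at least
$a-\gamma/2$. Then $S\ge a-\gamma/2-\lambda y$, so
$\pi_{I1}>T_1\ge a+\gamma/2$.
\item All of $W$ is scanned, and all its payoffs are below $a-\gamma/2$. By
\eqref{eq:pair}, each $e\in W$ has $d_e/(r_e+1)\ge\gamma/(4n)$. These terms sum
to at least $\gamma/20$.
\end{itemize}
Let $\chi(x)=\min\{(x-a)^+,\gamma/2\}$. In all three cases,
\[
\chi(\pi_{I1})+\sum_{\substack{e\text{ scanned}\\ \text{outside column }1}}
\frac{d_e}{r_e+1}\ \ge\ \frac\gamma{20},
\]
and the left side is always nonnegative. Since $x-\chi(x)$ is nondecreasing, the
domination in Lemma~\ref{lem:scan} gives
$G_1\ge\E[\chi(\pi_{I1})\mid\cols]-\frac1n\sum_i\chi(\pi_{i1})$. Using
\eqref{eq:gain} for the other columns, we obtain
\[
\sum_jG_j\ge\frac{3\gamma}{80}-\frac1n\sum_i\chi(\pi_{i1}).
\]
The event $E$ constrains the exceptional column only through its maximum. Given
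the maximum, the other entries of that column are stochastically smaller than
$F$. So the last average has conditional expectation at most
$\gamma/(2n)+R(a)$. As $\sum_jG_j\ge0$ outside $E$ too,
\[
g(\lambda)\ge\P(E)\Big(\frac{3\gamma}{80}-\frac\gamma{2n}-R(a)\Big).
\]
Together with \eqref{eq:Ra} and the bound on $\P(E)$, this proves
\eqref{eq:gamma}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:safe}]
Apply Lemma~\ref{lem:example} with $\lambda_0=(1+\varepsilon)/n$ and
$\kappa=\log^2n$. For all $\lambda\in[\lambda_0,1]$ it gives
$g(\lambda)/g(0)\le(1+o(1))/(1+\varepsilon)$, which is less than $1$ for large
$n$. On the other hand, the weight $1/(n-1)$ is safe by
Proposition~\ref{prop:small}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Take the bounded environment of Corollary~\ref{cor:safe}, or that of
Proposition~\ref{prop:exact} for the second claim. Positive affine changes of
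the payoffs do not affect any type's choice, so we may assume that it is
supported in $[0,1]$. Replace each payoff $\pi_{ij}$ by
$\lfloor N\pi_{ij}\rfloor$. Then, independently with probability $1/N$, resample
it uniformly from $\{0,\dots,N\}$. The new payoffs are i.i.d.\ with full
support. Divided by $N$, they converge in probability to the old ones as
$N\to\infty$. In the old game, both types almost surely have a unique maximin
action. So they choose the same actions in the new game with probability tending
to $1$, however ties are broken. By bounded convergence, the four meta-game
payoffs divided by $N$ converge to the old ones. The strict dominance given by
Remark~\ref{rem} therefore persists for large $N$.
\end{proof}

\begin{thebibliography}{OVR01}

\bibitem[DEY07]{DEY07}
E.~Dekel, J.~C. Ely, and O.~Yilankaya.
Evolution of preferences.
\emph{Review of Economic Studies}, 74(3):685--704, 2007.

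\bibitem[Gal17]{Gal17}
P.~Galeazzi.
\emph{Play Without Regret}.
PhD thesis, University of Amsterdam, ILLC Dissertation Series DS-2017-01, 2017.

\bibitem[GF15]{GF15}
P.~Galeazzi and M.~Franke.
Smart transformations: The evolution of choice principles.
arXiv:1505.07054, 2015.

\bibitem[GF17]{GF17}
P.~Galeazzi and M.~Franke.
Smart representations: Rationality and evolution in a richer environment.
\emph{Philosophy of Science}, 84(3):544--573, 2017.

\bibitem[GG21]{GG21}
P.~Galeazzi and A.~Galeazzi.
The ecological rationality of decision criteria.
\emph{Synthese}, 198:11241--11264, 2021.

\bibitem[Lan21]{Lan21}
Y.~Lan.
Adjustable regret for continuous control of conservatism and competitive ratio
analysis. Preprint, 2021.

\bibitem[OVR01]{OVR01}
E.~Ok and F.~Vega-Redondo.
On the evolution of individualistic preferences: An incomplete information
scenario.
\emph{Journal of Economic Theory}, 97:231--254, 2001.

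\bibitem[Sav51]{Sav51}
L.~J. Savage.
The theory of statistical decision.
\emph{Journal of the American Statistical Association}, 46:55--67, 1951.

\bibitem[Smi56]{Smi56}
W.~E. Smith.
Various optimizers for single-stage production.
\emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.

\bibitem[Wal50]{Wal50}
A.~Wald.
\emph{Statistical Decision Functions}. Wiley, 1950.

\end{thebibliography}

\end{document}
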